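\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Sampled Pairs Retain a Dimension-Free Share of the Census Information in Poisson and Related Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Household surveys often interview at most two members of a household, chosen with probabilities related to their responses. The analyst's model may link people through household, kinship, crossed or spatial random effects. We ask how much of the information in a census survives such sampling. Responses are conditionally independent given a Gaussian vector with bounded means and variances and otherwise arbitrary covariance. The response density is known and satisfies smoothness, curvature and completeness conditions. These hold for Poisson responses, negative binomial responses of known shape, and logistic responses with a suitable random offset. Households have bounded size and are sampled independently given the population, with unit and within-household pair probabilities at least $p$. We prove that the census Fisher information is within constant factors of that of a linear mixed model. A subsample selected with the pairwise weights keeps at least a fraction $cp^2$ of it in every direction. The constants depend on neither the population size nor the covariance, and the power of $p$ is sharp. When the model has a unit-level random effect with variance bounded below, we also obtain a Feldman--H\'ajek criterion for consistent testing. If in addition the parameters lie in an affine space of fixed dimension and the covariances are comparable, an estimator attains the census rate up to a factor of order $1/p$.
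\end{abstract}

\section{Introduction}

A survey analyst would like to fit the model that would be fitted to a census, and to learn its parameters at the same rate. For independent population units, Savitsky and Toth (2016) pursue this goal by weighting each likelihood contribution. Williams and Savitsky (2018) bring in pairwise inclusion probabilities, motivated by relationships between members of a household. Their theory allows dependence in the selection, but the population likelihood still factors over individuals.

When the responses are themselves dependent, information is no longer a sum over units. Some parameters are learned from individuals, some from pairs, and some from contrasts involving thousands of people. It is then unclear whether a sample preserves the census rate, or whether pairs are enough. We answer both questions for a class of generalized linear mixed models with no restriction on the correlations among the random effects.

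\subsection{Examples}

\textit{Example 1:} Let $X_i$ count episodes of substance use, and let it be Poisson with log mean $\eta_i$. The vector $\eta$ is Gaussian, with a covariance that adds household, kinship and spatial components. As in the last stage of the National Survey on Drug Use and Health, at most two people are selected from a household. Kinship and spatial dependence cross household boundaries, so the model has no independent blocks.

\textit{Example 2:} Some restriction on the model is needed. Take independent three-person households with Poisson responses, and latent signs $(\eta_1,\eta_2,\eta_3)$ having probabilities $(1+\theta\eta_1\eta_2\eta_3)/8$. The census information about $\theta$ is proportional to the population size. A uniformly chosen pair from each household carries none.

\subsection{Population Model Estimation}

For a population $U=\{1,\dots,N\}$ we consider
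\begin{equation}\label{model}
\eta\sim\mathcal N(\mu,K),\qquad X_i\mid\eta\ \stackrel{\mathrm{ind}}{\sim}\ f(\cdot\mid\eta_i),\qquad \theta=(\mu,K),
\end{equation}
with $f$ known. Under conditions (A1)--(A4) below, Theorem~\ref{fisher} compares the Fisher information in the sample, in the census, and in the linear model $\mathcal N(\mu,K+I)$. Theorems~\ref{test} and~\ref{est} add a unit-level random effect and give tests and estimators.

If $\eta_i$ were observed for sampled units, one could use pair-weighted estimates of quadratic forms in $\eta$. But a Poisson count has no unbiased estimator of its log mean. Approximate unbiasedness does not suffice, because $K$ may have eigenvalues of order $N$, so that a small nonlinear bias accumulates and swamps the signal. We keep the bias term exactly and show that the data determine its aggregate effect.

\subsection{Review of Methods for Dependent Population Models}

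Pfeffermann et al.\ (1998) weight multilevel models stage by stage, and Savitsky and Williams (2019) also weight the distribution of the random effects. Williams and Savitsky (2020) allow persistent dependence in the selection of independent units. Yi, Rao and Li (2016) use a weighted pairwise likelihood for two-level models. Lumley and Huang (2023) extend it to linear mixed models unrelated to the design, and report losses of efficiency for variance components. These papers study particular estimators, while we bound the information available.

Even with a census, theory for non-Gaussian mixed models tends to rely on a particular dependence structure. Jiang (2013) and Ekvall and Jones (2020) prove consistency by selecting tractable subsets of the data. For Gaussian data the criterion for distinguishing two laws is due to Feldman (1958) and H\'ajek (1958). Zhang (2004) uses the fact that equivalence of latent Gaussian laws passes to the responses. Theorem~\ref{test} gives a uniform converse. We know of no earlier lower bound for non-Gaussian mixed models that is uniform over the covariance.

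Several of our tools are borrowed. Subsampling to undo a design is due to Hinkins, Oh and Scheuren (1997). Our pseudo responses resemble the working responses of Breslow and Clayton (1993). Sample splitting for quadratic functionals appears in Bickel and Ritov (1988), and estimation by tests on a net goes back to Le Cam (1973).

\section{Pairwise Weighting for Latent Gaussian Populations}

We write $|v|$ for the Euclidean norm, $|v|_K^2=v^\top Kv$, and $\|\cdot\|_r$ for the $L^r$ norm. Scalar functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product. A \emph{quadratic} is a function $q(\eta)=a_0+a^\top\eta+\eta^\top G\eta$ with $G$ symmetric. We measure it by
\[
\lambda_j(q)=\E_\theta(\partial_jq)^2+\sum_lG_{jl}^2,\qquad [q]^2=\sum_j\lambda_j(q).
\]

\subsection{The retained sample}

The population is divided into households, which are sampled independently given the population values. The inclusion probabilities $\pi_i$, and $\pi_{ij}$ for members of one household, may be arbitrary functions of the whole population. They are at least $p$, and they and the household sizes are known for sampled units.

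In each household $H$ with $|H|\ge2$, draw a pair $\{i,j\}$ uniformly, independently of everything else. If both members were sampled, retain them with probability $p/\pi_{ij}$. Retain a sampled person who lives alone with probability $p/\pi_i$. Call the retained set $S$.

Given the population, each pair in $H$ is retained with probability $p/\binom{|H|}{2}$. Hence $S$ is independent of the population and independent across households. Let $\tilde\pi_i,\tilde\pi_{ij}$ be its inclusion probabilities, with $\tilde\pi_{ii}=\tilde\pi_i$. The pair-weighted version of a quadratic is
\begin{equation}\label{ht}
q_S(\eta)=a_0+\sum_{i\in S}\frac{a_i\eta_i}{\tilde\pi_i}+\sum_{i,j\in S}\frac{G_{ij}\eta_i\eta_j}{\tilde\pi_{ij}}.
\end{equation}

\subsection{Pseudo responses}\label{pseudo}

We next construct an observable substitute for $q(\eta)$. We describe it for a census, and later apply it with $S$ in place of $U$.

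For bounded $g$ and $k\in\{1,2\}$, put $r(t)=t^k-\int g(x)f(x\mid t)\,dx$. Then $g(X_i)+r(\eta_i)$ has conditional mean exactly $\eta_i^k$. We say that $g$ \emph{approximates $t^k$ with tolerance $\rho$} if
\[
|r'(t)|+|r''(t)|\le\rho e^{|t|}\quad\text{for all }t.
\]
Let $g_1$ approximate $t$ with tolerance $\rho_1\le1$. Let $g_2$ and $g_3$ approximate $t$ and $t^2$ with tolerance $\rho_2\le1$. Call the remainders $r_1,r_2,r_3$.

Split the units by independent fair coins. Thus $A$ is diagonal with entries uniform on $\{0,2\}$, and $B=2I-A$. Let $\cX$ be the $\sigma$-field generated by the split and all responses. Let $\cB$ be generated by the split and the responses with $B_{ii}=2$. Define
\begin{gather*}
z_1=B\{g_1(X)+r_1(\eta)\},\quad z_2=A\{g_2(X)+r_2(\eta)\},\quad z_3=g_3(X)+r_3(\eta),\\
u=A\eta,\qquad \hat z=\E_\theta(z_1\mid\cB),\qquad \varepsilon=z_1-\hat z.
\end{gather*}
Let $G^\circ$ be $G$ with its diagonal set to zero, and put
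\begin{gather*}
b(v,v')=a_0+\tfrac12a^\top(v+v')+v^\top G^\circ v',\qquad \phi(v)=\tfrac12a+G^\circ v,\qquad y=G^\circ\varepsilon,\\
W=b(z_2,\hat z)+\sum_iG_{ii}z_{3i},\qquad F=\phi(u)^\top\varepsilon.
\end{gather*}
Our statistic, which is linear in $q$, is
\begin{equation}\label{stat}
T_\theta(q)=\E_\theta(W\mid\cX)+\E_\theta(F\mid\cB).
\end{equation}
Since $F=b(u,z_1)-b(u,\hat z)$, we have
\begin{equation}\label{decomp}
T_\theta(q)=Q+Z-R,
\end{equation}
where
\begin{gather*}
Q=b(u,z_1)+\sum_iG_{ii}z_{3i},\qquad Z=\phi(\hat z)^\top(z_2-u),\\
R=\{F-\E_\theta(F\mid\cB)\}+\{W-\E_\theta(W\mid\cX)\}.
\end{gather*}
Given $\eta$ and $\cB$, the coordinates of $z_2-u$ are independent, centered and bounded.

A small tolerance can require a very noisy $g$. The split ensures that the remainder $r_1$ is never multiplied by the noise of $g_2$ in $R$. We can therefore choose $\rho_1$ first and then take $\rho_2$ much smaller.

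\subsection{Main results}

Fix $\kappa\ge2$.
\begin{description}
\item[(A1)] (Bounded margins) $|\mu_i|\le\kappa$ and $K_{ii}\le\kappa$ for every $i$.
\item[(A2)] (Curvature and smoothness) The density $f(x\mid t)$ is positive and twice continuously differentiable in $t$. With $w(t)=\kappa e^{\kappa|t|}$,
\[
-\partial_t^2\log f(x\mid t)\ge\frac1{w(t)},\qquad \int\frac{(\partial_tf)^2+(\partial_t^2f)^2}{f}\,dx\le w(t).
\]
For each $x$ the first two derivatives of $\log f$ grow at most exponentially. For bounded $g$, the integral $\int gf\,dx$ may be differentiated twice under the integral sign.
\item[(A3)] (Completeness) Both $t$ and $t^2$ can be approximated with every positive tolerance.
\item[(A4)] (Pairwise inclusion probabilities) The design is as in Section 2.1, with households of size at most $\kappa$.
\item[(A5)] (Unit-level effect) $K\succeq\kappa^{-1}I$.
\end{description}
Condition (A5) is needed only for Theorems~\ref{test} and~\ref{est}. Within a household, inclusion probabilities of order three and higher are unrestricted and may vanish. Constants $c,C>0$ depend on $\kappa$, on $f$, and on any error level or dimension that has been fixed. They never depend on $N$, $p$ or $\theta$.

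Consider a differentiable path of parameters through $\theta$ with velocity $(m,\Delta)$. Let $\cI_U$ and $\cI_S$ be the Fisher information along it in the census $X$ and in $(S,X_S)$. With $\Sigma=K+I$, put
\[
\Gamma_\mu=m^\top\Sigma^{-1}m,\qquad \Gamma_K=\tr\{(\Sigma^{-1}\Delta)^2\},\qquad\Gamma=\Gamma_\mu+\Gamma_K.
\]
The information in the linear model $\mathcal N(\mu,\Sigma)$ is $\Gamma_\mu+\Gamma_K/2$.

\begin{theorem}\label{fisher}
Under (A1)--(A4),
\[
c\,\Gamma\le\cI_U\le C\,\Gamma,\qquad \cI_S\ge c\,(p\,\Gamma_\mu+p^2\,\Gamma_K).
\]
In particular $\cI_S\ge cp^2\,\cI_U$, and this holds as a matrix inequality in every smooth parametric submodel.
\end{theorem}

\begin{proof}
The enabling lemmas are in the Appendix. Put $n=\Sigma^{-1}m$, $G=\Sigma^{-1}\Delta\Sigma^{-1}$ and $x=\eta-\mu$. Let $s_i$ and $v_i$ be $\partial_tf/f$ and $\partial_t^2f/f$ at $(X_i,\eta_i)$.

For smooth $\Phi$, the derivative of $\E\Phi(\eta)$ along the path is $\E\{m^\top\nabla\Phi+\frac12\tr(\Delta\nabla^2\Phi)\}$. Substitute $m=(K+I)n$ and $\Delta=(K+I)G(K+I)$, and use $\E K\nabla\Phi=\E x\Phi$. The derivative becomes
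\[
\E\bigl[n^\top(x\Phi+\nabla\Phi)+\tfrac12(x^\top Gx-\tr GK)\Phi+x^\top G\nabla\Phi+\tfrac12\tr(G\nabla^2\Phi)\bigr].
\]
Let $h$ be a function of $\eta$, $X$ and the split which, with its first two $\eta$-derivatives, grows at most exponentially in $\eta$, uniformly in $X$. Take $\Phi=h\prod_if(X_i\mid\eta_i)$ and integrate over the data. The derivative of $\E h$ is then
\begin{equation}\label{D}
\cD h=\E\bigl[\sigma h+\{n+G(x+s)\}^\top\nabla h+\tfrac12\tr(G\nabla^2h)\bigr],
\end{equation}
where
\[
\sigma=n^\top(x+s)+\tfrac12\Bigl\{x^\top Gx-\tr GK+2x^\top Gs+s^\top G^\circ s+\sum_iG_{ii}v_i\Bigr\}.
\]
We use \eqref{D} to define $\cD h$ whenever its right side is finite.

Given $\eta$, the pairs $(s_i,v_i)$ are independent and centered, with second moments at most $w(\eta_i)$. By (A1), each moment of $w(\eta_i)$ is bounded. Since $(Gx)_i$ is Gaussian, $\E (Gx)_i^2w(\eta_i)\le C(GKG)_{ii}$. Thus
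\begin{equation}\label{scorebound}
\E\sigma^2+\E|n+G(x+s)|^2+\|G\|_F^2\le C\Gamma.
\end{equation}
Taking $h$ to depend on $X$ alone identifies the census score as $\E(\sigma\mid X)$. This proves $\cI_U\le C\Gamma$.

For the lower bound take $q=n^\top x+x^\top Gx$, so that $[q]^2\le5\Gamma$ and $\Var q\le2\Gamma$. Apply $\cD$ to \eqref{decomp}. Lemma~\ref{random} gives $\E(Q\mid\eta)=q(\eta)$, so $\cD Q=n^\top m+\tr G\Delta=\Gamma$. If $\phi(\hat z)$ is replaced by a bounded $\cB$-measurable vector, then $Z$ has mean zero along the whole path. Approximating $\phi(\hat z)$ in $L^4$ gives $\cD Z=0$. By \eqref{scorebound} and Lemma~\ref{moments}(ii), choosing $\rho_1$ and then $\rho_2$ small gives $|\cD R|\le\Gamma/2$.

Since $T_\theta(q)$ depends only on the data and the split,
\[
\Gamma/2\le\cD T_\theta(q)=\E\{\E(\sigma\mid X)\,T_\theta(q)\}\le\{\cI_U\Var T_\theta(q)\}^{1/2}.
\]
Lemma~\ref{moments}(iii) gives $\Var T_\theta(q)\le C\Gamma$, so $\cI_U\ge c\Gamma$.

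Applying this bound on each realized $S$ gives $\cI_S\ge c\,\E\{\Gamma_\mu(S)+\Gamma_K(S)\}$, where $m$, $\Delta$ and $\Sigma$ are restricted to $S$. Now let $\zeta\sim\mathcal N(\mu,\Sigma)$, and consider the experiment $(S,\zeta_S)$. By Lemma~\ref{random}, the pair-weighted versions of $n^\top(\zeta-\mu)$ and $(\zeta-\mu)^\top G(\zeta-\mu)$ have variances at most $C\Gamma_\mu/p$ and $C\Gamma_K/p^2$. Their means have derivatives $\Gamma_\mu$ and $\Gamma_K$ in the directions $(m,0)$ and $(0,\Delta)$. The Cram\'er--Rao inequality gives $\E\Gamma_\mu(S)\ge cp\Gamma_\mu$ and $\E\Gamma_K(S)\ge cp^2\Gamma_K$.
\end{proof}

Fisher information alone does not exclude distant parameters that produce similar data. For $\theta=(\mu,K)$ and $\theta'=(\mu',K')$, now write $m=\mu'-\mu$ and $\Delta=K'-K$. The symmetrized Kullback--Leibler divergence between the latent laws is
\[
J(\theta,\theta')=\tfrac12\bigl\{m^\top(K^{-1}+K'^{-1})m+\tr(K^{-1}\Delta K'^{-1}\Delta)\bigr\}.
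\]
Let $J_S$ be the same quantity for $\eta_S$. By the Bretagnolle--Huber inequality, the two error probabilities of any test based on $\eta_S$ sum to at least $e^{-J_S}/2$. Let $h_U^2$ and $h_S^2$ be one minus the Hellinger affinity between the two laws of $X$ and of $(S,X_S)$, respectively.

\begin{theorem}\label{test}
Suppose (A1)--(A5) hold for $\theta$ and $\theta'$. For every $\alpha>0$ there is $D=D(\alpha,\kappa,f)$ such that, if $p^2J\ge D$, some randomized test based on $(S,X_S)$ has both error probabilities at most $\alpha$. Moreover,
\[
c\min(1,p^2J)\le h_S^2\le h_U^2\le\min(1,J).
\]
\end{theorem}

For fixed $p$, two sequences of such models can therefore be distinguished consistently from the sample exactly when they can be from the census. Both hold exactly when $J\to\infty$.

\begin{proof}
Let $q$ be the log likelihood ratio of $\theta'$ to $\theta$ for $\eta$. Since $\E_{\theta'}q-\E_\theta q=J$, we may assume by symmetry that $\E_{\theta'}q\ge J/2$. Markov's inequality bounds $P_\theta(q\ge t)$ and $P_{\theta'}(q\le-t)$ by $e^{-t}$. Every nonzero quadratic in a Gaussian vector satisfies $P(|q|\le t\,\E|q|)\le C\sqrt t$ (Carbery and Wright, 2001). So there is $\gamma=\gamma(\alpha)>0$ such that, for large $J$,
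\begin{equation}\label{sep}
P_\theta(q\ge\gamma J/2)\le\alpha,\qquad P_{\theta'}(q\le3\gamma J)\le\alpha.
\end{equation}

We first treat a census. We have $K'\nabla q=m+\Delta K^{-1}(\eta-\mu)$ and $G=(K^{-1}-K'^{-1})/2$. Hence
\[
\E_\theta|\nabla q|_{K'}^2\le2J,\qquad \E_{\theta'}|\nabla q|_K^2\le2J,\qquad \tr(GK'GK)\le J/2.
\]
By (A5), $[q]^2\le CJ$ under both parameters and $\|G\|_{\rm op}\le\kappa$. Lemma~\ref{stable} therefore applies with $\Theta=\{\theta,\theta'\}$, $\cQ=\operatorname{span}\{q\}$, $\|q\|_\theta=\|q\|_{\theta'}=d=\sqrt J$ and $K_*=K+K'$. For $\lambda_j$ take $1/N$ plus the sum of the two values of $\lambda_j(q)/J$.

Reject $\theta$ on the event $\Omega_{\theta'}\cap\{T_{\theta'}(q)>2\gamma J\}$. By Lemma~\ref{moments}(iii), each of $T_\theta(q)$ and $T_{\theta'}(q)$ is within $C\sqrt J$ of $q(\eta)$ in $L^2$ under its own parameter. For large $J$, \eqref{sep} shows that the rejection event has $P_{\theta'}$-probability at least $1-3\alpha$. Likewise $\Omega_\theta\cap\{T_\theta(q)<\gamma J\}$ has $P_\theta$-probability at least $1-3\alpha$. By Lemma~\ref{stable}, the intersection of these two events has $P_\theta$-probability at most $2e^{-c\sqrt J}$. Both errors are thus at most $4\alpha$ for large $J$, and $\alpha$ is arbitrary.

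For the sample, Lemma~\ref{random} gives $\|q_S-q\|_2\le C\sqrt J/p$ under both parameters. With \eqref{sep}, this shows that tests based on $(S,\eta_S)$ have errors tending to zero, uniformly, as $p^2J\to\infty$. Hence $\E e^{-J_S}\to0$ uniformly. Applying the census test on the realized set $S$ proves the first claim.

For $J>0$, take $l=\lceil D/(p^2J)\rceil$ independent copies of the population, with $D$ chosen for $\alpha=1/4$. The combined population satisfies the same conditions and has divergence $lJ$. Its two sample laws are at total variation distance at least $1/2$. So $(1-h_S^2)^l\le\sqrt3/2$, which gives the lower bound on $h_S^2$. The upper bounds follow by data processing.
\end{proof}

\begin{theorem}\label{est}
Suppose (A1)--(A5) hold throughout a set $\Theta$ of pairs $(\mu,K)$ contained in an affine space of dimension $k$. Suppose also that $K\preceq\kappa K'$ for any two of its members. For every $\alpha>0$ there are $C=C(\alpha,k,\kappa,f)$ and a randomized estimator $\hat\theta$ based on $(S,X_S)$ with
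\[
\sup_{\theta\in\Theta}P_\theta\{J(\hat\theta,\theta)>C/p^2\}\le\alpha.
\]
If $\theta$ is drawn from any prior on $\Theta$, the expected posterior probability of $\{\theta':J(\theta',\theta)>C/p^2\}$ given $(S,X_S)$ is at most $2\alpha$.
\end{theorem}

The theorem covers bounded linear fixed effects with $K=\sigma_0^2I+\sum_l\sigma_l^2K_l$. Here the $K_l$ are a fixed number of arbitrary known correlation matrices, and the variances range over a compact subset of $(0,\infty)$. Parameters with $J\to0$ cannot be distinguished even from $\eta$, so bounded $J$ is the census rate.

\begin{proof}
Let $K_*$ be $\kappa$ times one covariance in $\Theta$. Then $K_*\succeq I$, and $K\preceq K_*\preceq\kappa^2K$ throughout $\Theta$. The Euclidean metric
\[
d^2(\theta,\theta')=m^\top K_*^{-1}m+\tr\{(K_*^{-1}\Delta)^2\}
\]
satisfies $cJ\le d^2\le CJ$.

Let $\mathcal G$ be the span of the matrices $K_*^{-1}\Delta K_*^{-1}$ over pairs in $\Theta$. Let $\mathcal A$ be the span of the vectors $K_*^{-1}m$ and $Gm$, for $G\in\mathcal G$. Let $\cQ$ consist of the quadratics with $G\in\mathcal G$ and $\nabla q(\mu)\in\mathcal A$. This space is the same for all $\theta\in\Theta$. Put
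\[
\|q\|_\theta^2=|\nabla q(\mu)|_{K_*}^2+\tr\{(GK_*)^2\},\qquad
\lambda_j=\frac1N+\sum_aa_j^2+5\sum_G(GK_*G)_{jj},
\]
where the sums run over orthonormal bases of $\mathcal A$ and $\mathcal G$ for the two norms in $\|q\|_\theta$. Conditions (a) and (b) of Lemma~\ref{stable} follow from Cauchy--Schwarz and $K_*\succeq I$. Condition (c) follows by expanding $(m,\Delta)$ in a basis orthonormal for $d$.

To a pair $\theta,\theta'$, with $\bar\mu=(\mu+\mu')/2$, attach
\begin{equation}\label{pairq}
q=m^\top K_*^{-1}\eta+(\eta-\bar\mu)^\top K_*^{-1}\Delta K_*^{-1}(\eta-\bar\mu).
\end{equation}
Then $\E_{\theta'}q-\E_\theta q=d^2$. Since $-K_*\preceq\Delta\preceq K_*$, we also have $\|q\|_\theta,\|q\|_{\theta'}\le2d$ and $\|G\|_{\rm op}\le1$.

First consider a census, and use Lemma~\ref{stable} with $\gamma=1/2$. Say that $\theta$ is \emph{accepted} if $\Omega_\theta$ holds and $|T_\theta(q)-\E_\theta q|\le C\|q\|_\theta$ for all $q\in\cQ$. By Lemma~\ref{moments}(iii), applied to a basis, and $\Var_\theta q\le2\|q\|_\theta^2$, this has $P_\theta$-probability at least $1-2\alpha$ for large $C$. If both $\theta$ and $\theta'$ are accepted, then \eqref{pairq} satisfies $T_{\theta'}(q)-T_\theta(q)\ge d^2-4Cd$. For large $d$, this has $P_\theta$-probability at most $2e^{-cd}$.

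Choose a maximal $\delta$-separated subset of $\Theta$, with $\delta$ so small that $d\le\delta$ implies total variation distance at most $\alpha$. Let $\hat\theta$ be its first accepted point, or any point if none is accepted. A ball of radius $t$ contains at most $(1+2t/\delta)^k$ points of this net. If the truth is in the net, a union bound gives $d(\hat\theta,\theta)\le C$ with probability at least $1-3\alpha$. Passing to the nearest net point extends this to every $\theta$, with probability $1-4\alpha$.

For the sample, let $\Theta_S$ be the set of $\theta$ such that
\[
\E_\theta\{(q_S-q)^2\mid S\}\le Cp^{-2}\|q\|_\theta^2\quad\text{for all }q\in\cQ.
\]
By Lemma~\ref{random} and Markov's inequality, it contains the truth with probability at least $1-\alpha$. Apply the census result to the restrictions to $S$ of the members of $\Theta_S$. With probability at least $1-5\alpha$ we obtain $\hat\theta,\theta\in\Theta_S$ with $J_S(\hat\theta,\theta)\le C$.

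For any such pair, take $q$ from \eqref{pairq}. Given $S$, the two means of $q_S$ differ by at least $d^2-Cd/p$, and both standard deviations are at most $Cd/p$. No test based on $\eta_S$ has total error below $e^{-C}/2$. Chebyshev's inequality therefore forces $d^2\le Cd/p$. Replacing $\alpha$ by $\alpha/5$ proves the first claim.

Finally, a posterior draw has the same joint law with the data as the true parameter. Each is within $C/p$ of $\hat\theta$ in the metric $d$ with probability at least $1-\alpha$. The triangle inequality completes the proof.
\end{proof}

\section{Population Models}

We verify the conditions for three response densities. In each case (A2) follows by direct differentiation. For (A3), note that $t$ and $t^2$ are limits of functions in $C_c^\infty$ in the seminorm $\sup_te^{-|t|}(|\psi'|+|\psi''|)$. Let $\mathcal V$ be the closure of $\{\int gf\,dx:g\text{ bounded}\}$ in $C_b^2(\mathbb R)$. It suffices to show that $C_c^\infty\subset\mathcal V$. We use one consequence of the Hahn--Banach theorem: an analytic curve lies in a closed subspace if it does so on a set with an accumulation point.

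\emph{Poisson responses with mean $e^t$.} The choice $g(x)=(1-s)^x$ puts $\exp(-se^t)$ in $\mathcal V$ for $0<s<1$, and hence for all $s>0$. So $\mathcal V$ contains all polynomials in $\exp(-e^t)$. This function maps $\mathbb R$ diffeomorphically onto $(0,1)$ with bounded derivatives. The claim follows because polynomials are dense in $C^2[0,1]$.

\emph{Negative binomial responses with known shape $\nu$.} Let $L$ be the logistic function. Then $f(x\mid t)$ is a constant multiple of $L(t)^x\{1-L(t)\}^\nu$. For $\psi\in C_c^\infty$, approximate $\psi/(1-L)^\nu$ in $C^2[0,1]$ by polynomials in $L$.

\emph{Logistic responses with a random offset.} Let $X_i=(O_i,Y_i)$ with $P(Y_i=1\mid O_i,\eta_i)=L(\eta_i+O_i)$. The offsets are independent of $\eta$ and drawn independently from a known law with bounded, infinite support. Taking $g=Y\,h(O)$ puts $L(\cdot+o)$ in $\mathcal V$ for $o$ in that support, and hence for all $o$. So $\mathcal V$ contains $L'*\psi$ for integrable $\psi$. The Fourier transform of $L'$ has no zeros. Thus $\mathcal V$ contains every function with a smooth compactly supported transform, and therefore $C_c^\infty$.

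The comparison with the linear model can fail without (A3). For logistic responses without an offset, $\mu=0$ and $K=\sigma^2I$ give $\cI_U=0$ for $\sigma^2$, although $\Gamma$ is of order $N$.

The power $p^2$ in Theorem~\ref{fisher} cannot be improved. Let everyone live alone and be sampled with probability $p$, and let the population consist of independent pairs of relatives. A relative observed alone carries no information about the covariance within a pair. In that direction $\cI_S=p^2\cI_U$ exactly.

\section{Conclusions}

Under (A1)--(A4), two respondents per household and their pairwise inclusion probabilities preserve the order of the census information, for fixed $p$. This holds however the random effects are correlated, and whether or not they follow the household structure. That order can be computed from a linear mixed model.

The results have several limits. The constants are not explicit and may be poor, and the estimator is not proposed as a practical algorithm. The testing and estimation results need (A5), and the posterior statement is an average over the prior. Unknown parameters in $f$, binary responses without an offset, and the asymmetric Laplace likelihood of Williams and Savitsky (2018) fall outside our conditions. Designs with dependence between households are covered only if they can be subsampled to a set with the law of $S$.

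\appendix
\section{Enabling Lemmas}

Here $C$ does not depend on the choice of $g_1,g_2,g_3$. The constant $C_1$ may depend on $g_1$, and $C_2$ on all three. Derivatives are in $\eta$, with the data held fixed. We repeatedly use that (A1) bounds $\E e^{t|\eta_i|}$ for each fixed $t$.

\begin{lemma}\label{random}
Assume (A1). Partition $U$ into blocks $H$ of size at most $\kappa$, and write $i\sim j$ for units in the same block, including $i=j$. Define $b$ as in Section~\ref{pseudo}, with $G^\circ$ obtained by setting the diagonal blocks of $G$ to zero. Given $\eta$, let $e_i$, $e_i'$ and $e_{ij}''$ for $i\sim j$ be centered and independent across blocks. Suppose their conditional second moments on $H$ are at most $\tau(1+|\eta_H|^4)$, where $\tau\ge1$. Then
\[
\tilde q=b(\eta+e,\eta+e')+\sum_{i\sim j}G_{ij}(\eta_i\eta_j+e_{ij}'')
\]
satisfies $\E(\tilde q\mid\eta)=q(\eta)$ and
\[
\E(\tilde q-q)^2\le C\bigl(\tau\,\E|\nabla q|^2+\tau^2\|G\|_F^2\bigr).
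\]
This applies to $Q$ with $\tau=C_2$ and, under (A4), to $q_S$ with $\tau=\kappa^2/p$.
\end{lemma}

\begin{proof}
Expanding gives
\[
\tilde q-q=\tfrac12\nabla q^\top(e+e')+e^\top G^\circ e'+\sum_{i\sim j}G_{ij}\{e_{ij}''-\eta_i(e_j+e_j')\}.
\]
Given $\eta$, the first and third terms are sums of centered independent contributions from blocks. The second is a sum of centered orthogonal contributions from unordered pairs of blocks. Each contribution has a bounded number of terms. The bound follows from Cauchy--Schwarz and the Gaussian inequality $\|\partial_jq\|_4\le C\|\partial_jq\|_2$.

For $Q$, use single-unit blocks with $e=u-\eta$, $e'=z_1-\eta$ and $e_{ii}''=z_{3i}-\eta_i^2$. For $q_S$, use households with $e_i=e_i'=(1_{i\in S}/\tilde\pi_i-1)\eta_i$ and $e_{ij}''=(1_{i,j\in S}/\tilde\pi_{ij}-1)\eta_i\eta_j$.
\end{proof}

\begin{lemma}\label{post}
Assume (A2). Fix the responses on a set $O$, and let $\nu,\nu'$ be the posteriors of $\eta$ under $\theta,\theta'$.
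\begin{enumerate}
\item[(i)] If $\nabla\Phi=v+x$, where $v$ and $x$ are functions of $\eta$ and $x$ is supported on $O$, then
\[
\Var_\nu\Phi\le\E_\nu\Bigl\{|v|_K^2+\sum_{j\in O}w(\eta_j)x_j^2\Bigr\}.
\]
\item[(ii)] If $K$ and $K'$ are invertible, there is a coupling $(\eta,\eta')$ of $\nu$ and $\nu'$ such that
\[
\E\Bigl\{|\eta'-\eta|_{K'^{-1}}^2+\sum_{j\in O}\frac{(\eta_j'-\eta_j)^2}{w(\eta_j)\vee w(\eta_j')}\Bigr\}\le\E_\nu|m+\Delta K^{-1}(\eta-\mu)|_{K'^{-1}}^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\nu\propto e^{-V}$. The Brascamp--Lieb (1976) inequality states that $\Var_\nu\Phi\le\E_\nu\nabla\Phi^\top(\nabla^2V)^{-1}\nabla\Phi$. Here $\nabla^2V\succeq K^{-1}+\operatorname{diag}\{1_{j\in O}/w(\eta_j)\}$, so (i) follows by Cauchy--Schwarz. For singular $K$, apply the same argument to $\xi$ in $\eta=\mu+K^{1/2}\xi$.

For (ii), write $\nu'\propto e^{-V'}$. By the transport inequality of Bobkov and Ledoux (2000), in the form given by Cordero-Erausquin (2017), some coupling satisfies
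\[
\E\{V'(\eta)-V'(\eta')-\nabla V'(\eta')^\top(\eta-\eta')\}\le\mathrm{KL}(\nu\,\|\,\nu').
\]
By Taylor's formula, the left side is at least half the left side of (ii). Since $\nabla^2V'\succeq K'^{-1}$, the logarithmic Sobolev inequality of Bakry and \'Emery (1985) gives $\mathrm{KL}(\nu\,\|\,\nu')\le\frac12\E_\nu|\nabla(V-V')|_{K'}^2$. The likelihood terms cancel in $V-V'$, leaving $K'\nabla(V-V')=m+\Delta K^{-1}(\eta-\mu)$.
\end{proof}

\begin{lemma}\label{moments}
Under (A1) and (A2), the variables of Section~\ref{pseudo} satisfy the following bounds under $P_\theta$.
\begin{enumerate}
\item[(i)] For each $j$,
\[
\|\phi(u)_j\|_4^2\le C\lambda_j(q),\quad\|\phi(z_1)_j\|_4^2\le C_1\lambda_j(q),\quad\|y_j\|_4^2\le C\rho_1^2\lambda_j(q).
\]
For every positive semidefinite $K_*$, $\E|(A-B)y|_{K_*}^2\le C\rho_1^2[q]^2\max_i(K_*)_{ii}$.
\item[(ii)] $\{\E(R^2+|\nabla R|^2+\|\nabla^2R\|_F^2)\}^{1/2}\le(C\rho_1+C_1\rho_2)[q]$.
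\item[(iii)] $\|T_\theta(q)-q(\eta)\|_2\le C_2[q]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\phi(v)_j=\frac12\partial_jq-G_{jj}\eta_j+\{G^\circ(v-\eta)\}_j$. For $v=u$ or $v=z_1$, the coordinates of $v-\eta$ are independent and centered given $\eta$, with bounded fourth moments. Expanding the fourth power gives the first two bounds. By Jensen's inequality, the second also holds for $\phi(\hat z)$.

Fix the split and a vector $h$, and let $\Phi=h^\top\varepsilon$. It is centered under the posterior given $\cB$, and its gradient $Bh\circ r_1'(\eta)$ is supported on the observed units. Put $\Xi=\sum_jw(\eta_j)(\partial_j\Phi)^2$. Lemma~\ref{post}(i), applied to $\Phi$ and $\Phi^2$, gives
\[
\E(\Phi^4\mid\cB)\le4\E(\Phi^2\Xi\mid\cB)+\{\E(\Xi\mid\cB)\}^2,
\]
so $\E(\Phi^4\mid\cB)\le18\,\E(\Xi^2\mid\cB)$. Averaging over the responses and using Minkowski's inequality,
\[
\|h^\top\varepsilon\|_4\le C\rho_1|h|\quad\text{for every fixed split.}
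\]
Taking $h$ to be a row of $G^\circ$ bounds $y_j$. The display also gives $\E(\varepsilon\varepsilon^\top\mid A)\preceq C\rho_1^2I$. Therefore
\[
\E|(A-B)y|_{K_*}^2\le C\rho_1^2\,\E\tr\{G^\circ(A-B)K_*(A-B)G^\circ\}.
\]
The mean of $(A-B)K_*(A-B)$ is four times the diagonal part of $K_*$. This proves (i).

For (ii), differentiate:
\begin{align*}
\nabla F&=(A-B)y+B\{y+r_1'(\eta)\circ\phi(u)\},\\
\partial_jW&=A_{jj}r_2'(\eta_j)\phi(\hat z)_j+G_{jj}r_3'(\eta_j).
\end{align*}
Apply Lemma~\ref{post}(i) to $F$ given $\cB$ with $v=(A-B)y$, and to $W$ given $\cX$ with $v=0$. Part (i) and Cauchy--Schwarz then bound $\E R^2$ and $\E|\nabla R|^2$ as claimed. The Hessian of $F$ is $AG^\circ B\operatorname{diag}\{r_1'(\eta)\}$, plus its transpose, plus $B\operatorname{diag}\{r_1''(\eta)\circ\phi(u)\}$. The Hessian of $W$ is diagonal, with entries $A_{jj}r_2''(\eta_j)\phi(\hat z)_j+G_{jj}r_3''(\eta_j)$. The same estimates bound their Frobenius norms.

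Part (iii) follows from \eqref{decomp}, Lemma~\ref{random}, part (ii), and $\E Z^2\le C_2\E|\phi(\hat z)|^2$.
\end{proof}

The last lemma shows that, on data typical of two parameters, the statistic is nearly the same whichever parameter is used to compute it.

\begin{lemma}\label{stable}
Assume (A1)--(A3) and (A5) on a parameter set $\Theta$. Let $d=d(\theta,\theta')$ be positive for distinct parameters. Let $\cQ$ be a linear space of quadratics with Euclidean seminorms $\|\cdot\|_\theta$. Suppose that for a constant $M$, a matrix $K_*$, positive numbers $\lambda_j$ and every $\theta\in\Theta$:
\begin{enumerate}
\item[(a)] $\dim\cQ\le M$, $K\preceq K_*$ and $\max_i(K_*)_{ii}\le M$;
\item[(b)] $\sum_j\lambda_j\le M$, and $\lambda_j(q)\le\lambda_j\|q\|_\theta^2$ under $\theta$ for all $q\in\cQ$;
\item[(c)] $\E_\theta\Upsilon_\theta\le M$, where $\Upsilon_\theta=\sup_{\theta'\ne\theta}d^{-2}|m+\Delta K^{-1}(\eta-\mu)|_{K'^{-1}}^2$.
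\end{enumerate}
Let $\alpha,\gamma>0$. There are choices of $g_1,g_2,g_3$ and $c>0$, depending only on $\alpha,\gamma,M,\kappa,f$, and events $\Omega_\theta\in\cX$ with $P_\theta(\Omega_\theta)\ge1-\alpha$, such that
\[
P_\theta\bigl(\Omega_\theta\cap\Omega_{\theta'}\cap\{|T_{\theta'}(q)-T_\theta(q)|>\gamma d^2\}\bigr)\le2e^{-cd}
\]
whenever $q\in\cQ$, $\|q\|_\theta\vee\|q\|_{\theta'}\le Md$ and $\|G\|_{\rm op}\le M$.
\end{lemma}

\begin{proof}
Constants may now depend on $M$ and $\alpha$. Put $|v|_\lambda=(\sum_jv_j^4/\lambda_j)^{1/4}$ and $\omega(t)=w(t)e^{2|t|}$. Define
\begin{multline*}
\Psi_\theta=\Upsilon_\theta+\sum_j\lambda_j\omega(\eta_j)^2\\
+\sup_{\|q\|_\theta\le1}\Bigl\{|\phi(u)|_\lambda^4+C_1^{-1}|\phi(z_1)|_\lambda^4+\rho_1^{-4}|y|_\lambda^4+\rho_1^{-2}|(A-B)y|_{K_*}^2\Bigr\}.
\end{multline*}
The vectors in the supremum are linear in $q$. Applying Lemma~\ref{moments}(i) to an orthonormal basis gives $\E_\theta\Psi_\theta\le C$ for a suitable $C_1$. Let $\Omega_\theta$ be the event that both $\E_\theta(\Psi_\theta\mid\cB)$ and $\E_\theta(\Psi_\theta\mid\cX)$ are at most $2C/\alpha$. Then $P_\theta(\Omega_\theta)\ge1-\alpha$.

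Fix data in $\Omega_\theta\cap\Omega_{\theta'}$. In the rest of the proof, a prime on a random quantity indicates that it is formed under $\theta'$. Couple the two posteriors by Lemma~\ref{post}(ii), given either $\cB$ or $\cX$. Write $\bar\E$ for expectation under that coupling and $O$ for the observed set. Since $K'\preceq K_*$,
\[
\bar\E\,\mathcal E\le Cd^2,\qquad\text{where }\ \mathcal E=|\eta'-\eta|_{K_*^{-1}}^2+\sum_{j\in O}\frac{(\eta_j'-\eta_j)^2}{w(\eta_j)\vee w(\eta_j')}.
\]
Let $v$ be a random vector supported on $O$, and let $r$ have derivative bounded by $\rho e^{|t|}$. Two applications of Cauchy--Schwarz give
\[
|v^\top\{r(\eta')-r(\eta)\}|\le\rho\,|v|_\lambda\Bigl[\sum_j\lambda_j\{\omega(\eta_j)^2+\omega(\eta_j')^2\}\Bigr]^{1/4}\mathcal E^{1/2}.
\]
By H\"older's inequality,
\begin{equation}\label{move}
\bar\E|v^\top\{r(\eta')-r(\eta)\}|\le C\rho\,d\,(\bar\E|v|_\lambda^4)^{1/4}.
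\end{equation}
In particular, for every vector $v$,
\begin{equation}\label{move2}
|v^\top(\hat z'-\hat z)|\le C\rho_1d\,|v|_\lambda.
\end{equation}

Consider the second term of \eqref{stat}, using the coupling given $\cB$. We have
\begin{multline*}
F'-F=\phi(u')^\top B\{r_1(\eta')-r_1(\eta)\}-\phi(u')^\top(\hat z'-\hat z)\\
+(\eta'-\eta)^\top By+(\eta'-\eta)^\top(A-B)y.
\end{multline*}
Use \eqref{move} for the first term, \eqref{move2} for the second, and \eqref{move} with $r(t)=t$ for the third. The fourth is at most $\mathcal E^{1/2}|(A-B)y|_{K_*}$ in absolute value. By the definition of the two events, $|\bar\E(F'-F)|\le C\rho_1d^2$.

For the first term of \eqref{stat}, let $\bar z_2,\bar z_3$ denote posterior means given $\cX$. Its change from $\theta$ to $\theta'$ equals
\begin{multline*}
\phi(\hat z')^\top(\bar z_2'-\bar z_2)+\sum_iG_{ii}(\bar z_{3i}'-\bar z_{3i})\\
+\E_\theta\{\phi(u)\mid\cX\}^\top(\hat z'-\hat z)+\xi^\top\E_\theta(z_2-u\mid\cX),
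\end{multline*}
where $\xi=G^\circ(\hat z'-\hat z)$. By Jensen's inequality $|\phi(\hat z')|_\lambda\le C_1d$, and by (b) $|(G_{ii})_i|_\lambda\le Cd$. So \eqref{move}, for the coupling given $\cX$, bounds the first two terms by $C_1\rho_2d^2$. By \eqref{move2}, the third is at most $C\rho_1d^2$. Choosing $\rho_1$ and then $\rho_2$ small, we conclude that on $\Omega_\theta\cap\Omega_{\theta'}$,
\begin{equation}\label{last}
|T_{\theta'}(q)-T_\theta(q)|\le\tfrac12\gamma d^2+|\xi^\top\E_\theta(z_2-u\mid\cX)|.
\end{equation}

It remains to bound the last term. For a unit vector $e$, condition (b) gives $(G^\circ e)_j^2\le M^2d^2\lambda_j$. Also $|G^\circ e|\le2M$. Hence $|G^\circ e|_\lambda^4\le Cd^2$, and \eqref{move2} gives $|\xi|\le Cd^{3/2}$ on $\Omega_\theta\cap\Omega_{\theta'}$.

The vector $\xi$ is $\cB$-measurable. Given $\eta$ and $\cB$, the coordinates of $z_2-u$ are independent, centered and bounded. The inequalities of Jensen and Hoeffding give
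\[
\E_\theta\bigl[\exp\{t\,\xi^\top\E_\theta(z_2-u\mid\cX)\}\mid\cB\bigr]\le\exp(C_2t^2|\xi|^2).
\]
On $\{|\xi|\le Cd^{3/2}\}$, the last term of \eqref{last} therefore exceeds $\gamma d^2/2$ with conditional probability at most $2\exp(-cd^4/d^3)=2e^{-cd}$.
\end{proof}

\end{document}
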